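# Optimal Rates for Monte-Carlo Estimation of CoVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR is a quantile of one portfolio's loss, given that other portfolios sit exactly at their values-at-risk. Huang, Lin and Hong estimate it at the rate $n^{-1/2}$ when there is one conditioning portfolio and both losses are known quadratic functions of normal risk factors. We remove the quadratic structure, allow $m$ conditioning portfolios, and determine the best possible rate. Suppose the losses have Hölder smoothness $r>1$ in $d$ risk factors, are regular at the levels of interest, and are accessible only through $n$ simulation runs with noise variance at most $\sigma^2\le1$. Then the minimax root mean-squared error has the exact order
$$
n^{-\frac12-\frac{r-1}{d-m}}+n^{-\min\{r-1,1\}\left(\frac12+\frac r{d-1}\right)}+(\sigma^2/n)^{\frac{r-1}{2r}},
$$
and it is attained in $O(n)$ operations. With exact valuation, the rate beats $n^{-1/2}$ in every dimension if and only if $r\ge2$. With noisy valuation, the exponent depends on neither $d$ nor $m$.

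## 1 Introduction

An institution that looks safe on its own may be fragile when its counterparties are in distress. The value-at-risk (VaR) does not register this, because it involves a single loss distribution. Adrian and Brunnermeier (2016) therefore introduced CoVaR, the VaR of a loss $Y$ given that another loss $X$ equals its own VaR. It is now a standard measure of systemic risk.

The conditioning event has probability zero, and its location is unknown. One line of work avoids these difficulties by imposing a model on the losses, such as a linear quantile regression (Adrian and Brunnermeier 2016), a GARCH model (Girardi and Ergün 2013) or a copula (Mainik and Schaanning 2014). Such models can be badly misspecified for portfolios of derivatives.

Huang, Lin and Hong (2024), henceforth HLH, began the study of simulation estimators. We follow the numbering of their arXiv version. Their batching estimator converges at the rate $n^{-1/3}$ (Theorem 3). Their Theorem 7 gives the rate $n^{-1/2}$ for an importance-sampling inspired estimator, provided that both losses equal their delta-gamma approximations and are diagonal in the same risk factors.

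Three later papers treat more general losses. Huang (2023) allows several conditioning portfolios with a kernel estimator, whose rate is $n^{-2/5}$ for one condition and slower for more. Cao, Hu and Hu obtain $n^{-2/5}$ by stochastic approximation. Lin, Song and Hong study nested simulation, where valuation is itself noisy. They learn the loss functions by smoothing and obtain approximately $n^{-1/2}$, counting only inner-level runs.

In this paper we ask how well CoVaR can be estimated when a general portfolio can be valued in scenarios of our choice. This is more access than an i.i.d. sample of losses, and less than the explicit formulas used in HLH's Theorem 7. Put
$$
s=\min\{r-1,1\},\qquad \kappa_0=\frac12+\frac r{d-1},\qquad \kappa_1=\frac12+\frac{r-1}{d-m}.
$$
Theorems 1 and 2 show that the optimal root mean-squared error (RMSE) has the order
$$
\varepsilon_n=n^{-\kappa_1}+n^{-s\kappa_0}+(\sigma^2/n)^{(r-1)/(2r)},\tag{1}
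$$
uniformly in $\sigma\in[0,1]$ and with no logarithmic gap. The three terms come from conditioning on a null event, from locating that event, and from the valuation noise. This has three consequences.

- With exact valuation, every regular portfolio with $r\ge2$ admits a rate strictly faster than $n^{-1/2}$, for any number of conditions. For $m=1$ the rate is $n^{-1/2-(r-1)/(d-1)}$. Infinitely smooth portfolios, delta-gamma portfolios among them, admit every polynomial rate.
- For each $r<2$, the rate $n^{-1/2}$ is unattainable once $d$ is large. Thus the delta-gamma approximation can be dropped, but second-order smoothness cannot.
- In nested simulation the optimal exponent is $(r-1)/(2r)$, whatever $d$ and $m$ are, and it is attained with all work counted.

Our estimator starts from HLH's idea of solving the condition for a risk factor and weighting the root by an inverse slope. Related conditioning methods for densities are analyzed by L'Ecuyer et al. (2022) and, for monotone models, by Gilbert et al. (2023). We apply the idea in local coordinates, so that no monotonicity is needed and the weights stay bounded.

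We also use interpolation as a control variate (Bakhvalov 1959), multilevel sampling (Heinrich 1998, Giles 2008), and the nested iteration of multigrid methods (Hackbusch 1985). Kohler et al. (2018) use surrogate models to beat $n^{-1/2}$ for unconditional quantiles. Our lower bound adapts Bakhvalov's random-sign argument, and the exponent $(r-1)/(2r)$ is familiar from optimization with noisy function values (Polyak and Tsybakov 1990).

Section 2 defines the problem. Section 3 constructs and analyzes the estimator, Section 4 gives the lower bound, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Problem Definition

Let $Z$ be a standard normal vector in $\mathbb R^d$ with density $\phi$, and let $1\le m<d$. The conditioning losses are $X=g(Z)\in\mathbb R^m$ and the loss of interest is $Y=h(Z)$. Write $F=(g,h)$. Fix $\alpha_1,\dots,\alpha_m,\beta\in(0,1)$, and let $v_i={\rm VaR}_{\alpha_i}(X_i)$.

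On the regular points of $\{g=x\}$ define
$$
\mu_x(\mathrm dz)=\phi(z)\det\big(Dg\,Dg^\top\big)^{-1/2}\,\mathcal H^{d-m}(\mathrm dz),
$$
where $\mathcal H^{d-m}$ is surface measure. By the coarea formula, the normalized $\mu_x$ is the conditional law of $Z$ given $X=x$. We let $q={\rm CoVaR}_{\alpha,\beta}$ be the $\beta$-quantile of $h$ under the normalized $\mu_v$. Remark 1 confirms that this agrees with HLH's definition.

A *run* at a scenario $z$ returns $F(z)$ plus an independent error. The law of the error may depend on $z$. It has mean zero and second moment at most $\sigma^2$, where $\sigma\in[0,1]$. Exact valuation, as in HLH, is the case $\sigma=0$. An estimator may choose its scenarios randomly and adaptively, and its *cost* is the number of runs.

For $\nu>0$ and $p=\lceil\nu\rceil-1$, let $\|f\|_{C^\nu}$ be the maximum of the sup norms of the partial derivatives of order at most $p$ and the $(\nu-p)$-Hölder constants of those of order $p$, taken over all components. Let $\mathbb B$ be the closed unit ball, and let ${\rm sv}(A)$ be the smallest singular value of $A$.

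**Assumption 1.** Let $r>1$, $K\ge1$ and $M(z)=Ke^{K|z|}$.

(a) $\|F\|_{C^r(z+\mathbb B)}\le M(z)$ for all $z$.

(b) If $(f,t)$ is one of the pairs $(g_i,v_i)$, $(g,v)$ and $(F,(v,q))$, then $|f(z)-t|+{\rm sv}(Df(z))\ge1/M(z)$ for all $z$.

(c) $F(z_0)=(v,q)$ for some $z_0$ with $|z_0|\le K$.

For every $r$, part (a) holds for polynomial portfolios, and for Black–Scholes books of calls and puts that expire after the risk horizon. Part (b) says that the levels of interest are regular values. The next proposition, proved in Appendix A, shows that this is the typical case.

**Proposition 1.** *(i) If $F$ is polynomial and each $t$ in Assumption 1(b) is a regular value of the corresponding $f$, then (b) holds for some $K$.*

*(ii) Suppose that (a) holds with $r>d+1$ and that $(X,Y)$ has a density. Then Assumption 1 holds, for some $K$, at almost every $(\alpha,\beta)$. Here $\beta$ is uniform and $\alpha$ independently follows the copula of $X$, which is uniform if $m=1$.*

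Throughout, $c$ and $C$ are positive constants that depend only on $d,m,r,K,\alpha,\beta$ and may change from line to line. The estimator may use these parameters and $\sigma$.

## 3 Local Multilevel Estimation

We reduce the equations for $v$ and $q$ to sums of smooth integrals in Section 3.1, and estimate these integrals in Section 3.2. Sections 3.3 and 3.4 give the estimator and its rate.

### 3.1 Representation of the Conditional Probability

Consider a map $S:\mathbb B\to\mathbb R^d$ with $\|S-{\rm id}\|_{C^r}\le1/(8d)$, a known affine map $\lambda:[0,1]^k\to\frac14\mathbb B$, and a known function $W$ on $\mathbb B$. The map $\zeta\mapsto\zeta-S(\zeta)+\lambda(u)$ is a $\frac18$-contraction of $\frac12\mathbb B$. Its fixed point $\zeta(u)$ solves $S(\zeta)=\lambda(u)$, and $\|\zeta\|_{C^r}\le C$ by the inverse function theorem.

A *standard integral* of *weight* $\|W\|_{C^r}$ is an integral $\int_{[0,1]^k}\Theta(u)\,\mathrm du$ of one of two types:

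| Type | $k$ | $\Theta(u)$ | Smoothness $\nu$ |
|---|---|---|---|
| 0 | $d-1$ | $W(\zeta(u))$ | $r$ |
| 1 | $d-m$ | $W(\zeta(u))/\det DS(\zeta(u))$ | $r-1$ |

In both cases $\|\Theta\|_{C^\nu}\le C\|W\|_{C^r}$. The number $\frac12+\frac\nu k$ equals $\kappa_0$ for type 0 and $\kappa_1$ for type 1.

Let $B$ be the centered tensor-product cardinal B-spline of degree $\lceil r\rceil+1$. Its translates $B_a=B(\cdot-a)$, $a\in\mathbb Z^d$, are nonnegative and sum to one. Define
$$
P_{a,i}(x_i)={\rm E}[B_a(Z)I\{X_i\le x_i\}],\qquad G_a(x)=\int B_a\,\mathrm d\mu_x,\qquad G_a(x,y)=\int B_aI\{h\le y\}\,\mathrm d\mu_x .
$$
Put $M_a=C_0e^{K|a|}$ and $\rho_a=M_a^{-4-3/s}$, where $C_0$ is a large constant. The following lemma is proved in Appendix B.

**Lemma 1.** *Suppose that Assumption 1 holds. Consider one of the three quantities above, with its arguments within $\rho_a$ of $v_i$, $v$ and $q$, respectively.*

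*(i) From $M_a^C$ set-up values of $F$, each accurate to $M_a^{-C}$, one can write the quantity as a known constant plus at most $M_a^C$ standard integrals of weight at most $Ce^{-|a|^2/4}$. They have type 0 for $P_{a,i}$ and type 1 otherwise. Each value of a map $S$ is a known affine function, with linear part of norm at most $M_a^C$, of one value of $F$.*

*(ii) On this range, $G_a(x)$ and $G_a(x,y)$ are at most $Ce^{-|a|^2/5}$, and they are $s$-Hölder in $x$ with the same constant.*

Let $\mathcal A_\eta=\{a:|a|^2\le12m\log(1/\eta)\}$. There is a constant $\eta_0$ such that $\eta\le\rho_a$ whenever $\eta\le\eta_0$ and $a\in\mathcal A_\eta$. Moreover,
$$
\sum_{a\notin\mathcal A_\eta}e^{-|a|^2/5}\le C\eta^{2m}.\tag{2}
$$
We work with the truncated functions
$$
P_i^\eta(x_i)=\sum_{a\in\mathcal A_\eta}P_{a,i}(x_i)-\alpha_i,\qquad H^\eta(x,y)=\sum_{a\in\mathcal A_\eta}\big[G_a(x,y)-\beta G_a(x)\big].
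$$
Their signs reveal on which side of the target a trial value lies.

**Lemma 2.** *Suppose that Assumption 1 holds and $\eta_0$ is small enough. If $\eta\le\eta_0$ and the arguments are within $\eta$ of $v_i$, $v$ and $q$, respectively, then*
$$
{\rm sgn}(x_i-v_i)\,P_i^\eta(x_i)\ge c_1|x_i-v_i|-C\eta^2,
$$
$$
{\rm sgn}(y-q)\,H^\eta(x,y)\ge c_1|y-q|-C\eta^2-C|x-v|^s .
$$

*Proof.* By Assumption 1(b), the set $\{g_i=v_i\}$ is Lebesgue-null and $\{h=q\}$ is $\mu_v$-null. Hence ${\rm Pr}\{X_i\le v_i\}=\alpha_i$ and $\mu_v\{h\le q\}=\beta\mu_v(\mathbb R^d)$. Since ${\rm E}B_a(Z)\le Ce^{-|a|^2/5}$, Lemma 1(ii) and (2) give
$$
|P_i^\eta(v_i)|+|H^\eta(v,q)|\le C\eta^2,\qquad |H^\eta(x,y)-H^\eta(v,y)|\le C|x-v|^s.\tag{3}
$$

By (b) and (c), ${\rm sv}(DF(z_0))\ge c$. So $F$, together with $d-m-1$ of the risk factors, is a coordinate system near $z_0$. Its image contains a cube of side $c$ centered at the image of $z_0$, and the transformed normal density is at least $c$ on this cube. For small $\eta_0$, the sum $\sum_{a\in\mathcal A_\eta}B_a$ equals one on this neighborhood of $z_0$. Therefore the nondecreasing functions $P_i^\eta$ and $H^\eta(v,\cdot)$ increase at rate at least $c_1$ near $v_i$ and $q$. Together with (3), this proves the lemma. ∎

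**Remark 1.** Integrating (3) over $|x-v|\le\eta$ and using (2) gives ${\rm E}[(I\{Y\le q\}-\beta)I\{|X-v|\le\eta\}]=o(\eta^m)$. Also ${\rm Pr}\{|X-v|\le\eta\}\ge c\eta^m$. Thus ${\rm Pr}\{Y\le q\mid|X-v|\le\eta\}\to\beta$ as $\eta\to0$, which is HLH's defining equation.

### 3.2 Estimation of the Integrals

For $0<\delta\le1$, let
$$
\mathcal N_0(\delta)=\delta^{-1/\kappa_0}+\sigma^2\delta^{-2}\log^3(2/\delta),\qquad \mathcal N_1(\delta)=\delta^{-1/\kappa_1}+\sigma^2\delta^{-2r/(r-1)}.
$$
Both functions satisfy
$$
\mathcal N(\delta/2)\le C\mathcal N(\delta),\qquad \mathcal N(t\delta)\le t^{-c}\mathcal N(\delta)\quad\text{for }1\le t\le1/\delta.\tag{4}
$$

The integrand $\Theta$ cannot be observed directly, because it involves a root and, for type 1, a Jacobian. Solving for each root from scratch would lose an unbounded factor. We avoid this by first tabulating the roots.

**Lemma 3.** *Suppose that runs of $S$ have noise variance at most $\sigma^2$. A standard integral of type $j$ and weight at most one can be estimated with RMSE at most $C\delta$ at cost at most $C\mathcal N_j(\delta)$.*

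*Proof.* All errors are measured in $L^2$. Let $p=\lceil r\rceil-1$. Let $\mathcal I_\ell$ be piecewise tensor-product Lagrange interpolation of degree $p$ on the dyadic subcubes of side $2^{-\ell}$. Its error is $O(2^{-r\ell})$ for $\zeta$ and $O(2^{-\nu\ell})$ for $\Theta$. Each of its values combines boundedly many node values with bounded coefficients. Let $\ell_0\le\ell_1$ be the least nonnegative integers with
$$
2^{-(\nu+k/2)\ell_0}\le\delta,\qquad 2^{-\nu\ell_1}\le\delta .
$$

*Roots.* A level-$\ell$ value $\tilde S$ is the average of $\lceil1+\sigma^24^{r\ell}\rceil$ runs, so its error is at most $2^{-r\ell}$. Let $\Pi$ be the projection onto $\frac12\mathbb B$. The update
$$
\tilde\zeta\leftarrow\Pi\big(\tilde\zeta-\tilde S(\tilde\zeta)+\lambda(u)\big)
$$
turns an error $e$ into at most $e/8+2^{-r\ell}$. A fixed number of updates, which we call a level-$\ell$ sweep, therefore reduces an error $C2^{-r\ell}$ to $2\cdot2^{-r\ell}$.

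At the nodes of level 0, take $\tilde\zeta=0$. For $\ell=1,\dots,\ell_0$, interpolate the values of level $\ell-1$ and perform one sweep at every node of level $\ell$. By induction, all node errors at level $\ell$ are at most $2\cdot2^{-r\ell}$. Call the final table $\mathcal T$.

*Integrand.* Given $u$ and $\ell\ge\ell_0$, interpolate $\mathcal T$ at $u$ and perform sweeps of levels $\ell_0,\dots,\ell$. The result $\tilde\zeta$ has error at most $2\cdot2^{-r\ell}$. For type 0, return $W(\tilde\zeta)$.

For type 1, also estimate $DS(\tilde\zeta)$. Use level-$\ell$ values in a difference formula of step $2^{-\ell}/(2p)$ that is exact for polynomials of degree $p$. The bias and the noise are both $O(2^{-(r-1)\ell})$. The error in $\tilde\zeta$ adds $O(2^{-rs\ell})$, and $rs\ge r-1$. Clip the entries to within $1/(8d)$ of those of the identity, and return $W(\tilde\zeta)$ divided by the determinant. The reciprocal of the determinant is bounded and Lipschitz on the clipped matrices.

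In both cases we obtain $\Theta(u)$ with error $O(2^{-\nu\ell})$ at cost $O(\ell-\ell_0+1+\sigma^24^{r\ell})$. Let $\Theta_\ell$ denote $\mathcal I_\ell$ applied to such approximations. Each time $\Theta_\ell$ is used, the node values it needs are recomputed with fresh runs.

*Multilevel sum.* With independent uniform points $U_{\ell i}\in[0,1]^k$, set
$$
\hat I=\int\Theta_{\ell_0}+\sum_{\ell=\ell_0+1}^{\ell_1}\frac1{N_\ell}\sum_{i=1}^{N_\ell}(\Theta_\ell-\Theta_{\ell-1})(U_{\ell i}),\qquad N_\ell=\lceil\delta^{-2}4^{-\nu\ell}t_\ell^2\rceil,
$$
where $t_\ell=1+\min\{\ell-\ell_0,\ell_1-\ell\}$.

Given $\mathcal T$, the mean of $\hat I$ telescopes to $\int{\rm E}[\Theta_{\ell_1}\mid\mathcal T]$, which has error $O(\delta)$. Given $\mathcal T$, the summands are also independent. The first term combines $O(2^{k\ell_0})$ conditionally independent node values with coefficients $O(2^{-k\ell_0})$. Hence
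$$
{\rm E}\,{\rm Var}(\hat I\mid\mathcal T)\le C2^{-k\ell_0}4^{-\nu\ell_0}+C\delta^2\sum_\ell t_\ell^{-2}\le C\delta^2 .
$$

*Cost.* Both $2^{k\ell_0}$ and $\delta^{-2}4^{-\nu\ell_0}$ have the order $\delta^{-1/\kappa_j}$, and $\delta^{-2}4^{-\nu\ell}\ge c$ for $\ell\le\ell_1$. The total cost, including the table, is therefore at most
$$
C\delta^{-2}\sum_{\ell=\ell_0}^{\ell_1}4^{-\nu\ell}t_\ell^2\big(\ell-\ell_0+1+\sigma^24^{r\ell}\big)\le C\delta^{-1/\kappa_j}+C\sigma^2\delta^{-2}\sum_{\ell=\ell_0}^{\ell_1}t_\ell^24^{(r-\nu)\ell}.
$$
The last sum is $O(\log^3(2/\delta))$ for type 0. For type 1 it is $O(4^{\ell_1})=O(\delta^{-2/(r-1)})$. ∎

**Lemma 4.** *In the setting of Lemma 2, suppose that accurate set-up values are given. Then $P_i^\eta(x_i)$ and $H^\eta(x,y)$ can be estimated with RMSE at most $\delta$ at costs $C\mathcal N_0(\delta)$ and $C\mathcal N_1(\delta)$, respectively.*

*Proof.* Consider a standard integral belonging to $a$. Averaging $M_a^C$ runs of $F$ yields a run of $S$ with variance at most $\sigma^2$. Divide the integral by its weight bound and apply Lemma 3 with $\delta_a=\delta e^{|a|^2/8}$. If $\delta_a>1$, estimate it by zero instead.

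By Minkowski's inequality, the total RMSE is at most $C\delta\sum_aM_a^Ce^{-|a|^2/8}\le C\delta$. By (4), the total cost is at most $C\mathcal N_j(\delta)\sum_aM_a^Ce^{-c|a|^2}\le C\mathcal N_j(\delta)$. Rescaling $\delta$ by a constant completes the proof. ∎

### 3.3 The Estimator

Let $\epsilon$ be a target accuracy. Let $c_2,c_3$ be small constants, and put $\epsilon'=(c_2\epsilon)^{1/s}$. A *pilot sample* consists of a fixed number of independent copies of $Z$, each valued by averaging a fixed number of runs.

**Step 1.** Draw a pilot sample, and let $x_i$ be the sample $\alpha_i$-quantile of the $i$-th loss.

**Step 2.** For each $i$, run through $\eta=\eta_0,\frac34\eta_0,(\frac34)^2\eta_0,\dots$ while $\eta>\epsilon'$. Estimate $P_i^\eta(x_i)$ by Lemma 4 with RMSE $c_3\sqrt{\eta\epsilon'}$. Decrease $x_i$ by $\eta/2$ if the estimate is positive, and increase it by $\eta/2$ otherwise.

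**Step 3.** Put $\eta_1=\eta_0/2$, $\tau=\eta_1^{2/s}$ and $\iota(t)=\min\{1,\max\{0,t\}\}$. Let $\omega$ be a Lipschitz probability density supported in the unit ball of $\mathbb R^m$. Draw a new pilot sample $(\tilde X_j,\tilde Y_j)$, and let $y$ solve
$$
\sum_j\omega\big((\tilde X_j-x)/\tau\big)\Big[\iota\big((y-\tilde Y_j)/\eta_1\big)-\beta\Big]=0 .
$$

**Step 4.** Update $y$ as in Step 2, with $H^\eta(x,y)$ in place of $P_i^\eta(x_i)$ and $\epsilon$ in place of $\epsilon'$. Call the result $y(\epsilon)$. If an operation in Steps 1–4 is undefined, or the cost bound (6) in Appendix C would be exceeded, stop and set $y(\epsilon)=0$.

**Step 5.** Let $\epsilon_j=2^j\epsilon$, and let $J$ be the least nonnegative integer with $\epsilon_J\ge Ke^{K^2}$. Set $y_J=0$. For $j=J-1,\dots,0$, take the median of $20j+1$ independent copies of $y(\epsilon_j)$, and let $y_j$ be its projection onto $[y_{j+1}-\epsilon_{j+1},\,y_{j+1}+\epsilon_{j+1}]$. The estimator is $\hat Y^{\rm LM}=y_0$.

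Steps 1–4 reach the accuracy $\epsilon$ with probability at least $3/4$. Step 5 converts this into a bound on the RMSE.

### 3.4 Rate of Convergence

The following theorem is our main result. Its proof is in Appendix C.

**Theorem 1.** *For every $n\ge1$ and $\sigma\in[0,1]$, the accuracy $\epsilon$ can be chosen so that $\hat Y^{\rm LM}$ uses at most $n$ runs and*
$$
\Big({\rm E}\big|\hat Y^{\rm LM}-{\rm CoVaR}_{\alpha,\beta}\big|^2\Big)^{1/2}\le C\Big[n^{-\kappa_1}+n^{-s\kappa_0}+(\sigma^2/n)^{\frac{r-1}{2r}}\Big]
$$
*for all portfolios that satisfy Assumption 1. The remaining work is $O(n)$, where an arithmetic operation, a random number, and a value of $\exp$ or of the normal distribution function $\Phi$ each have unit cost.*

In particular, $\sqrt n\,(\hat Y^{\rm LM}-{\rm CoVaR}_{\alpha,\beta})\to0$ in $L^2$ when $\sigma=0$ and $r\ge2$. By Chebyshev's inequality, $\hat Y^{\rm LM}\pm C\gamma^{-1/2}\varepsilon_n$ is a confidence interval of level at least $1-\gamma$ for every $n$. We do not claim a limit distribution.

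**Remark 2.** By Proposition 1, Theorem 1 applies with arbitrarily large $r$ to delta-gamma portfolios at regular, attained levels. The gamma matrices need not commute. Critical levels are excluded, but in multi-factor models they are not covered by HLH's Theorem 7 either, as it is stated in the arXiv version. That theorem assumes ${\rm E}|\tilde v_\alpha-g^*|^{-3/2}<\infty$, where $\tilde v_\alpha$ is a sample quantile and $g^*$ is an independent copy of the minimum of $X$ over the last factor. If $X$ depends on two or more factors, $g^*$ lies almost surely in the interior of the support of $X$. The density of $\tilde v_\alpha$ is locally bounded below there, so the expectation is infinite.

**Remark 3.** The class of portfolios grows with $K$. If $K$ is unknown, one may let it increase slowly with $n$. For a fixed portfolio, this multiplies the error bound by a factor that grows as slowly as one wishes.

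## 4 Optimality of the Rate

None of the three terms in (1) can be improved, even by an estimator with unlimited computing time.

**Theorem 2.** *Let $K\ge K_0(d,m,r,\alpha,\beta)$, $n\ge1$ and $\sigma\in[0,1]$. For every randomized adaptive estimator $\hat Y$ that uses at most $n$ runs, there are a portfolio satisfying Assumption 1 and a noise law of variance at most $\sigma^2$ such that*
$$
{\rm Pr}\big\{|\hat Y-{\rm CoVaR}_{\alpha,\beta}|\ge c\,\varepsilon_n\big\}\ge1/3 .
$$

The proof, in Appendix D, perturbs the first conditioning portfolio in three ways. The first changes its slope on many small patches of the conditioning set. The second moves its VaR. The third changes its slope on a thin slab, while changing its values too little to be detected through the noise.

The second term deserves attention. Earlier analyses find that the error in estimating the VaRs can be ignored (HLH; Huang 2023). At the optimal rate this need not be so. For $\sigma=0$ and $r\ge2$, locating the conditioning event is the dominant error exactly when $r(m-1)>d-1$.

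## 5 Conclusions

We have determined the minimax rate for estimating CoVaR by simulation. The result covers general smooth portfolios at regular levels, any number $m<d$ of conditions, and all noise levels from exact valuation to nested simulation. With exact valuation and $r\ge2$, the rate is strictly faster than $n^{-1/2}$.

Our constants grow at least exponentially with $d$, and we report no numerical experiments. It remains open to attain (1) with constants suitable for large portfolios.

## Appendix A. Proof of Proposition 1

(i) The reciprocal of $|f-t|+{\rm sv}(Df)$ is continuous and semi-algebraic on $\mathbb R^d$. Every such function grows at most polynomially (Bochnak et al. 1998, Proposition 2.6.2).

(ii) We use the following case of the quantitative Sard theorem of Yomdin (1983). Let $f:\mathbb B\to\mathbb R^k$, $k\le d$, have continuous derivatives up to order $d+1$, all bounded by one. Then, for $0<\delta\le1$, the set $\{f(z):{\rm sv}(Df(z))\le\delta\}$ can be covered by $C\delta^{-k+1/(d+1)}$ balls of radius $\delta$.

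Let $f$ be $g_i$, $g$ or $F$, and cover $\mathbb R^d$ by unit balls centered at the points $a$ of a lattice. Consider the values $t$ for which $|f-t|+{\rm sv}(Df)\le\delta$ somewhere on $a+\mathbb B$. By rescaling, they form a set of measure at most $CM(a)^k\delta^{1/(d+1)}$. Take $\delta=L^{-1}e^{-L(|a|-1)_+}$ and sum over $a$. The sum tends to zero as $L\to\infty$. Hence the values $t$ for which (b) fails for every $K$ form a null set.

Since $X$ has a density, it is almost surely a regular value of $g$, and the normalized $\mu_x$ is a version of the conditional law. If $(\alpha,\beta)$ is drawn as in the statement, then $(v,q)$ has the law of $(X,Y)$. It therefore almost surely avoids the null sets above and lies in the range of $F$. Thus (b) and (c) hold for large $K$. ∎

## Appendix B. Proof of Lemma 1

Fix $a$, and write $M=M_a$, $R=M^{-3/s}$ and $\rho=\rho_a=R/M^4$. Until the last step, $C$ depends only on $d$ and $r$. Choose $C_0$ so large that $M\ge M(z)$ within distance 2 of the support of $B_a$, and that the inequalities below hold.

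*Pieces.* Split $B_a$ into the functions $B_a(z)B(z/\rho-j)$, $j\in\mathbb Z^d$. At most $C\rho^{-d}$ of them are nonzero. Let $b$ be one of these. It is supported within $C\rho$ of $z_*=\rho j$.

Take set-up values accurate to $M^{-4-5/s}$ and forward differences of step $M^{-5/s}$. They give $\tilde F=(\tilde g,\tilde h)$ within $\rho$ of $F(z_*)$, and a matrix within $CM^{-4}$ of $DF(z_*)$. On the support of $b$, we have $|F-\tilde F|\le CM\rho<1/(8M)-2\rho$. We select a map $f$ as follows.

- For $P_{a,i}$, if $|\tilde g_i-x_i|>1/(8M)$, the indicator is constant on the piece and its contribution is known. Otherwise put $f=g_i$.
- For $G_a(x)$, if $|\tilde g-x|>1/(8M)$, the contribution is zero. Otherwise put $f=g$.
- For $G_a(x,y)$, discard the same pieces. On the others, if $|\tilde h-y|>1/(8M)$, the indicator is constant and we put $f=g$. Otherwise put $f=F$.

Whenever $f$ is selected, $|f(z_*)-t|\le1/(2M)$ for the corresponding $t$ in Assumption 1(b). The estimated Jacobian of $f$ therefore has smallest singular value at least $1/(3M)$.

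*Coordinates.* Choose the columns of this matrix that give a maximal minor in absolute value, and list them first. By Cramer's rule, the matrix is $A_0[I,N]$ with $|N_{ij}|\le1$. Hence $\|A_0^{-1}\|\le CM$.

Let $T$ consist of $f$ and the risk factors that were not chosen. Let $\tilde T$ and $A$ be the resulting estimates of $T(z_*)$ and $DT(z_*)$. Then
$$
A^{-1}=\begin{pmatrix}A_0^{-1}&-N\\0&I\end{pmatrix},\qquad\|A^{-1}\|\le CM .
$$
Define $S(\zeta)=R^{-1}A^{-1}\big(T(z_*+R\zeta)-\tilde T\big)$ on $\mathbb B$. By Assumption 1(a),
$$
\|S-{\rm id}\|_{C^r}\le C(M^{-3}+M^2R^s)\le C/M\le1/(8d).
$$
In particular, $T$ is injective on $z_*+R\mathbb B$.

The image under $T$ of the support of $b$ lies in the interior of a cube $Q$ with center $\tilde T$ and side $CM\rho$. The map $t\mapsto R^{-1}A^{-1}(t-\tilde T)$ sends $Q$ into the ball of radius $CM^{-2}\le1/4$. So $T^{-1}$ is defined on all of $Q$.

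*Integrals.* In the coordinates $T$, the contribution of the piece to $G_a$ is
$$
\int(b\phi)\big(T^{-1}(x,u)\big)\,\big|\det DT^{-1}(x,u)\big|\,\mathrm du,\tag{5}
$$
multiplied by the constant indicator if there is one. The domain is $\{u:(x,u)\in Q\}$, intersected with $\{u_1\le y\}$ when $f=F$. It is a box of dimension $d-m$, possibly empty. Since $DT=A\,DS$, rescaling the box gives a standard integral of type 1, with $W(\zeta)$ a known multiple of $(b\phi)(z_*+R\zeta)$.

For $P_{a,i}$, the indicator is again constant if the slice of $Q$ at $x_i$ is empty. Otherwise, note that $g_i$ is strictly monotone in the chosen factor on $z_*+R\mathbb B$. Integrating out this factor gives $\int\bar b(T^{-1}(x_i,u))\,\mathrm du$ over the slice. Here $\bar b$ is the integral of $b\phi$ over the half-line on which the indicator is one. It has a closed form, because $b$ is a product of univariate piecewise polynomials. This is a standard integral of type 0.

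*Bounds.* The $C^r$ norm of $b$ and the number $|\det A|^{-1}$ are at most $M^C$. The $C^r$ norm of $\phi$ near the support of $b$ is at most $Ce^{-|a|^2/3}$. All weights are thus at most $CM^Ce^{-|a|^2/3}\le Ce^{-|a|^2/4}$, which proves (i).

The selections made for one admissible $x$ remain valid for all others, since these are within $2\rho$ of it. The integrand in (5) vanishes on the boundary of $Q$. Extended by zero, it is bounded and $s$-Hölder with constant $CM^Ce^{-|a|^2/3}$. Summing over the pieces proves (ii). ∎

## Appendix C. Proof of Theorem 1

We first show that ${\rm Pr}\{|y(\epsilon)-q|>\epsilon\}\le1/4$, at a cost of at most
$$
C\big[\epsilon^{-1/\kappa_1}+\epsilon^{-1/(s\kappa_0)}+\sigma^2\epsilon^{-2r/(r-1)}\big].\tag{6}
$$
We may assume that $\epsilon$ is below a small constant. For the bounded range of larger accuracies that occur in Step 5, Steps 1–4 are run with that constant.

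*Set-up values.* Steps 2 and 4 have $O(\log(1/\epsilon))$ stages, and each involves only $|a|\le C\sqrt{\log(1/\epsilon)}$. The number of set-up values and the reciprocals of their accuracies are therefore at most $\exp(C\sqrt{\log(1/\epsilon)})$. By averaging runs and applying Chebyshev's inequality, we make all of them accurate with probability at least $0.95$. The cost has the same form, so it is absorbed in (6).

*Step 1.* The proof of Lemma 2 shows that $|{\rm Pr}\{X_i\le v_i\pm\eta_0/2\}-\alpha_i|\ge c\eta_0$. A pilot sample of fixed size, with a fixed amount of averaging, thus gives $|x_i-v_i|\le\eta_0$ for all $i$ with probability at least $0.95$.

*Step 2.* Suppose that $|x_i-v_i|\le\eta$ at the start of a stage, and that the estimate of $P_i^\eta(x_i)$ errs by less than $c_1\eta/8$. If $|x_i-v_i|>\eta/4$, Lemma 2 shows that the move has the right direction, provided $\eta_0$ is small. The new error is then at most $\eta/2$. Otherwise the new error is at most $3\eta/4$ in either direction.

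By Chebyshev's inequality, the stage fails with probability at most $64c_3^2\epsilon'/(c_1^2\eta)$. These bounds form a geometric series, and their sum over all $i$ is at most $0.05$ for small $c_3$. If no stage fails, we end with $|x_i-v_i|\le\epsilon'$. By (4), the cost is at most $C\mathcal N_0(\epsilon')$.

*Step 3.* Consider the population version
$$
L(y)=\tau^{-m}\,{\rm E}\Big[\omega\big((X-v)/\tau\big)\big\{\iota\big((y-Y)/\eta_1\big)-\beta\big\}\Big].
$$
At $y=q+2\eta_1$, the $\iota$ term is at least $I\{Y\le q+\eta_1\}$. After this replacement, insert $1=\sum_aB_a(Z)$ and split the sum into three parts.

- By Lemma 2, the indices in $\mathcal A_{\eta_1}$ contribute at least $c_1\eta_1-C\eta_1^2$.
- By the bound on $G_a(x)$ in Lemma 1(ii) and by (2), the indices in $\mathcal A_\tau\setminus\mathcal A_{\eta_1}$ contribute $O(\eta_1^2)$.
- By (2), the remaining indices contribute $O(\tau^{-m}\tau^{2m})=O(\eta_1^2)$.

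For small $\eta_0$, it follows that $L(q+\eta_0)\ge c_1\eta_1/2$. In the same way, $L(q-\eta_0)\le-c_1\eta_1/2$.

The integrand is bounded and Lipschitz in $(X,Y,v)$, with fixed constants. For small $\epsilon$ and a sufficiently large fixed pilot sample, the sample version therefore has the same signs at these two points with probability at least $0.95$. It is continuous and nondecreasing in $y$, so Step 3 returns $|y-q|\le\eta_0$.

*Step 4.* We have $|x-v|^s\le Cc_2\epsilon\le Cc_2\eta$ at every stage. For small $c_2$, the argument for Step 2 applies to $H^\eta$. It yields $|y(\epsilon)-q|\le\epsilon$, with failure probability at most $0.05$ and cost at most $C\mathcal N_1(\epsilon)$.

The five failure probabilities add up to at most $1/4$. Since $2/s<2r/(r-1)$, the noise term in $\mathcal N_0(\epsilon')$ is dominated by that in $\mathcal N_1(\epsilon)$. This proves (6).

*Step 5.* By Hoeffding's inequality, the $j$-th median misses $q$ by more than $\epsilon_j$ with probability at most $e^{-(20j+1)/8}\le8^{-j}$. By Assumption 1, $|q|\le Ke^{K^2}\le\epsilon_J$.

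Projection onto an interval containing $q$ does not increase the distance to $q$. Hence $|y_j-q|\le\epsilon_j$ as long as no median has missed. If the largest index of a miss is $j$, then
$$
|y_0-q|\le\epsilon_{j+1}+\sum_{i\le j+1}\epsilon_i\le6\epsilon_j .
$$
Consequently ${\rm E}|y_0-q|^2\le\epsilon^2+36\epsilon^2\sum_j4^j8^{-j}\le C\epsilon^2$.

The bound (6) decreases geometrically along the $\epsilon_j$, so the total cost still has the order (6). Taking $\epsilon$ to be a large multiple of $\varepsilon_n$ makes it at most $n$. Every run is accompanied by a bounded number of other operations, which proves the last claim. ∎

## Appendix D. Proof of Theorem 2

*A family of portfolios.* Fix a closed cube $\mathcal U\subset(0,1)^d$ with center $(\alpha_1,\dots,\alpha_m,\beta,\dots,\beta)$ and side $6c_4$. Let $\psi$ be supported in $\mathcal U$, vanish for $|u_d-\beta|\le c_4$, and have a sufficiently small $C^r$ norm. Put $U_i=\Phi(Z_i)$, and define $V$ by
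$$
V+\psi(V,U_2,\dots,U_d)=U_1 .
$$
Take $X_1=\Phi^{-1}(V)$, $X_i=Z_i$ for $2\le i\le m$, and $Y=Z_d$.

The function $g_1(z)-z_1$ is supported in a fixed compact set. It is bounded in $C^r$ and small in $C^1$. Thus ${\rm sv}(DF)\ge1/2$ everywhere, and Assumption 1 holds for all $K\ge K_0$.

The vector $(V,U_2,\dots,U_d)$ has the continuous density $1+\partial_1\psi$. So $t=\Phi(v_1)$ is the unique solution of
$$
t+\int\psi(t,u_2,\dots,u_d)\,\mathrm du_2\cdots\mathrm du_d=\alpha_1.\tag{7}
$$
Let $D_+$ and $D_-$ be the integrals of $\partial_1\psi(t,\alpha_2,\dots,\alpha_m,u_{m+1},\dots,u_d)$ over $u_d>\beta$ and $u_d<\beta$. For $b$ near $\beta$, the conditional distribution function of $U_d$ equals $(b+D_-)/(1+D_-+D_+)$. Therefore
$$
\Phi(q)=\beta+\beta D_+-(1-\beta)D_-.\tag{8}
$$
Since $\Phi$ is Lipschitz, it suffices to prove the lower bound for $\Phi(q)$. We may treat each term of (1) separately.

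Fix a smooth $\vartheta\ge0$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Fix also a smooth $\vartheta_0$ that satisfies the support conditions on $\psi$, is odd in $u_d-\beta$, and does not depend on $u_1$ near $\alpha_1$. We choose it to have a positive integral over $\{u_i=\alpha_i\text{ for }i\le m,\ u_d>\beta\}$. Below, $c_5$ is a small constant, and $c'$ denotes known positive numbers bounded above and below by constants.

*Random signs.* The first two constructions use no noise. They involve independent uniform signs $\xi_1,\dots,\xi_N$, where $N$ is a large fixed multiple of $n$. Each run depends on at most one sign, whose index is determined by the scenario.

Let $\Sigma=N^{-1/2}\sum_j\xi_j$. Given the estimator's random numbers and observations, at least $N/2$ signs remain independent and uniform. Their sum takes any one value with probability at most $C/\sqrt N$. Hence there is a constant $c_6$ such that any interval of length $c_6$ chosen by the estimator contains $\Sigma$ with probability at most $1/4$.

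*The first term.* Let $w$ be a small multiple of $N^{-1/(d-m)}$. Place $N$ centers $u^j$ on a grid of spacing $w$ in $\{u_i=\alpha_i\text{ for }i\le m\}$, well inside $\mathcal U\cap\{u_d>\beta+c_4\}$. Set
$$
\psi(u)=c_5w^r\sum_j\xi_j\,\chi\big((u-u^j)/w\big),\tag{9}
$$
with $\chi(u)=u_1\prod_i\vartheta(u_i)$. The supports are separated by $w/3$ in the coordinates $u_2,\dots,u_d$. So $\|\psi\|_{C^r}\le Cc_5$, and a run sees at most one sign.

Since $\psi$ vanishes at $u_1=\alpha_1$, we have $t=\alpha_1$. By (8),
$$
\Phi(q)=\beta+c'w^{r-1}N^{-1/2}\Sigma .
$$
The coefficient of $\Sigma$ has the order $n^{-\kappa_1}$. The error is therefore at least $cn^{-\kappa_1}$ with probability at least $3/4$, on average over the signs and hence for some choice of them.

*The second term.* Let $w$ be a small multiple of $N^{-1/(d-1)}$. Place the centers on a grid in $\{u_1=\alpha_1\}$, within the same part of $\mathcal U$. Use (9) with $\chi(u)=\prod_i\vartheta(u_i)$, and add
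$$
c_5|u_1-\alpha_1|^{1+s}\vartheta_0(u).
$$
The added function belongs to $C^r$, because $1+s$ equals $r$ or $2$. It does not contribute to (7), because $\vartheta_0$ is odd.

The solution of (7) is $t=\alpha_1-c'w^rN^{-1/2}\Sigma$. Indeed, for small $c_5$ this point lies within $w/4$ of $\alpha_1$, where the bumps do not depend on $u_1$. For the same reason, only the added function contributes to $D_\pm$. By (8),
$$
\Phi(q)=\beta-c'\big(w^rN^{-1/2}\big)^s\,{\rm sgn}(\Sigma)|\Sigma|^s .
$$
The coefficient has the order $n^{-s\kappa_0}$. On $[-2,2]$, the function ${\rm sgn}(x)|x|^s$ increases at rate at least $s2^{s-1}$. An error below $cn^{-s\kappa_0}$ thus requires either that $|\Sigma|>2$, or that $\Sigma$ lie in an interval of length $c_6$ determined by the estimate. Each event has probability at most $1/4$.

*The third term.* Let $\sigma>0$, and add $N(0,\sigma^2)$ noise to the first loss. Put $w=(\sigma^2/n)^{1/(2r)}\le1$, and consider the two functions
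$$
\psi_\pm(u)=\pm c_5w^{r-1}(u_1-\alpha_1)\,\vartheta\big((u_1-\alpha_1)/w\big)\,\vartheta_0(u).
$$
Their $C^r$ norms are at most $Cc_5$. We have $t=\alpha_1$ and $\Phi(q)=\beta\pm c'w^{r-1}$.

The two versions of $g_1$ differ by at most $Cc_5w^r$ everywhere. By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is at most $Cc_5^2nw^{2r}/\sigma^2=Cc_5^2$. For small $c_5$, Pinsker's inequality bounds their total variation distance by $1/3$. Under one of the two portfolios, the error is therefore at least $cw^{r-1}=c(\sigma^2/n)^{(r-1)/(2r)}$ with probability at least $1/3$. ∎
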